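# Near-Optimal Memory–Sample Bounds for Learning Gaussian Halfspaces with Random Classification Noise in Any Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased Gaussian halfspaces with Random Classification Noise can be learned to excess error $\epsilon$ from $\widetilde O(d/\epsilon)$ examples. Diakonikolas, Diakonikolas, Kane, Wang and Zarifis gave an efficient learner that uses $\widetilde O(d/\epsilon^2)$ examples, and showed that efficient Statistical Query algorithms need about $\sqrt d/\epsilon^2$. We prove an unconditional lower bound with the full dependence on $d$. For constant noise, $\epsilon=o(1)$ and $\ln(d/\epsilon)=o(\sqrt d)$, any learner that makes $k$ passes with $s$ bits of memory needs either $(d/\epsilon^2)^{1-o(1)}$ examples or $ks\ge(d^2/\epsilon)^{1-o(1)}$. Its running time, its hypothesis and the number of passes are unrestricted. One-pass learners attain both thresholds. The bound extends to interactive distributed learners, and it remains tight as the noise rate tends to $1/2$.

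## 1 Introduction

A halfspace labels a point of $\mathbb R^d$ by the side of a hyperplane on which it lies. Under Random Classification Noise (RCN) [AL88], each label is reversed independently with probability $\eta<1/2$. We consider standard Gaussian points and halfspaces whose smaller side has small measure $p$.

**The cost of a rare class.** Let $\eta$ be constant and let the desired excess error $\epsilon$ be of order $p$. Empirical risk minimization needs $\widetilde O(d/\epsilon)$ examples [MN06]. The efficient algorithm of [DDKWZ23] needs $\widetilde O(d/\epsilon^2)$. That paper supports the quadratic dependence by a lower bound of about $\sqrt d/\epsilon^2$ for Statistical Query (SQ) algorithms and low-degree tests, and asks about the missing factor $\sqrt d$.

The quadratic term comes from a warm start that averages the vectors $yx$, which takes $\widetilde O(d)$ bits of memory. Storing the sample for empirical risk minimization takes $\widetilde O(d^2/\epsilon)$ bits. One might expect a gradual tradeoff between the two, especially if the data can be read many times.

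> *How much memory, or how many passes, does a learner need in order to improve on $d/\epsilon^2$ examples?*

We show that, at the level of exponents, there is no gradual tradeoff. To save any polynomial factor in examples, the product of memory and passes must be almost as large as the entire sample used by empirical risk minimization.

### 1.1 Our Results

**Definition 1.1 (Learning problem).** Fix $p,\eta\in(0,1/2)$, and let $t$ satisfy $\Pr[N(0,1)\ge t]=p$. For $v\in\mathbb R^d$ put $f_v(x)=\operatorname{sign}(v\cdot x-t)$. An example from $D_v$ is a pair $(x,y)$, where $x$ is standard Gaussian and $y$ is $f_v(x)$ reversed with probability $\eta$. The learner knows $p$ and $\eta$ and receives independent examples from $D_v$ for an unknown unit vector $v$. Throughout,
$$\lambda=1-2\eta,\qquad \epsilon=\lambda p .$$

A hypothesis $h$ has error $\eta+\lambda\Pr[h\ne f_v]$. In particular, the constant $-1$ has error $\eta+\epsilon$.

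A *$k$-pass learner with $s$ bits* reads the same sequence of examples $k$ times and keeps an $s$-bit state between reads. Its updates are arbitrary measurable maps, which may depend on the time and on a random string that is not charged to memory. Its hypothesis is determined by the final state and the random string.

We begin with the upper bounds. The first two are streaming versions of known learners.

**Proposition 1.2 (One-pass learners).** Let $d\ge2$ and $p\le1/10$. In one pass, error $\eta+\epsilon/10$ can be reached with probability $9/10$ using any of the following:

- (a) $O(d/\epsilon^2)$ examples and $O(d\log(d/\epsilon))$ bits;
- (b) $O\big(\frac{d}{\lambda\epsilon}\log\frac1p\big)$ examples and $O\big(\frac{d^2}{\lambda\epsilon}\log^2\frac d\epsilon\big)$ bits;
- (c) $O\big(\frac{dt^3}{\lambda\epsilon}(1+t^2/d)^{d/2}\big)$ examples and $O(d\log(d/\epsilon))$ bits.

Our lower bound holds in a model that is more general than streaming.

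**Definition 1.3 (Tree protocol).** Let $n=2^T\ge2$. Each vertex of a complete binary tree with $n$ leaves is a processor with unlimited time and memory, and leaf $j$ holds example $j$. The processors share a random string. A token starts at the root. Its holder passes it to a neighbor of its choice, together with a nonempty binary message. Eventually the root, holding the token, outputs a hypothesis. The protocol has *bandwidth* $B$ if no edge ever carries more than $B$ bits in total.

A $k$-pass learner with $s$ bits gives a protocol of bandwidth $2ks$: traverse the tree $k$ times, carrying the state. The model also covers repeated use of consecutive mini-batches and many rounds of hierarchical gradient aggregation. The total communication may be of order $nB$.

**Theorem 1.4 (Main lower bound).** For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds. Let $\eta\in[\delta,1/2)$, $p\le c$ and $\ln(d/\epsilon)\le c\sqrt d$. Suppose that, for a uniformly random unit vector $v$, a tree protocol with $n$ examples and bandwidth $B$ reaches error at most $\eta+(1-\delta)\epsilon$ with probability at least $\delta$. Then
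$$n\ge\Big(\frac d{\epsilon^2}\Big)^{1-\delta}\qquad\text{or}\qquad B\ge\Big(\frac{d^2}{(1-2\eta)\epsilon}\Big)^{1-\delta}.$$
The same conclusion holds for $k$-pass learners with $s$ bits, with $ks$ in place of $B$.

By Proposition 1.2(a) and (b), both thresholds are optimal in $d$, $p$ and $1-2\eta$, up to the exponent $\delta$. The first threshold is the term $d/((1-2\eta)p)^2$ in the sample bound of [DDKWZ23].

For example, take constant noise and $p=1/d$. Then $\widetilde O(d^2)$ examples suffice in principle, and a good hypothesis has $\widetilde O(d)$ bits. Yet learning from $d^{2.99}$ examples requires $ks\ge d^{3-o(1)}$. With near-linear memory, this means $d^{2-o(1)}$ passes. At the smallest bias allowed, the bound on $ks$ is $2^{\Omega(\sqrt d)}$.

Some lower limit on $p$ is necessary. For $p=e^{-\theta d}$ with $\theta$ and $\eta$ fixed, Proposition 1.2(c) uses $\mathrm{poly}(d)\,p^{-1-\ln(1+2\theta)/(2\theta)}$ examples. This exponent is below $2$ for every $\theta>0$, and it tends to $1$ as $\theta$ grows.

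### 1.2 Our Techniques

**Upper Bounds.** Parts (a) and (b) only require rounding. Part (c) discards points of small norm, because points in a very biased halfspace tend to be long.

**Lower Bound.** We first write $D_v$ as a mixture of two distributions. Examples from the first carry so little information that we can give them away. In the second, the label is uncorrelated with all polynomials of degree up to a small multiple of $\ln(d/\epsilon)$.

For the second distribution we show that each subtree behaves as if only about $B/d$ of its examples depended on $v$. We select these examples by merging the selections of the two children and thinning the result. An example that is hard to predict from the transcript and the other selected examples can be dropped at negligible cost.

The difficulty is that every example may be predictable from the others, as happens when the learner stores their sum. Here we use the label noise. A predictable example is erased with small probability, and otherwise its signal is slightly amplified. Each erasure lowers the joint density of the remaining examples by a factor $e^{\Omega(d)}$, so few examples can be predictable.

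Standard memory lower bounds require all sets of examples and targets of measure $e^{-\gamma d}$ to be nearly uncorrelated. This fails here: if $x_1\ge\sqrt{\gamma d}$ and $v_1\ge\sqrt\gamma$, then typically $v\cdot x\gg t$. We prove an averaged substitute (Lemma 3.3), which remains valid when the examples are selected using all the data (Lemma 3.4). This is why the number of rounds does not matter.

### 1.3 Related and Prior Work

The closest work is [DDKWZ23]. Its SQ bound restricts how a learner accesses data, whereas ours restricts what it can store or send, so neither statement implies the other. Mazumdar, Mukherjee and Vardhan [MMV26] avoid the quadratic cost when the noise decays away from the boundary, a condition that excludes constant-rate RCN.

Raz [Raz19] proved a quadratic memory lower bound for parity learning, and [GRT18] extended it to extractors. Noisy versions appear in [GKLR21] and in the recent preprints [P1, P2]. Lyu, Tal, Wu and Yang [LTWY23] treat a constant number of passes. Bounds of up to about $d^2$ bits are known for regression, linear prediction and related problems [SSV19, DKSh19, BBS22, P3]. Communication arguments give multi-pass bounds for planted structures [DS18, LZ23, DH24, GHPS26], typically as tradeoffs that weaken steadily as memory grows. We know of no earlier result that determines either threshold of Theorem 1.4 for Gaussian halfspaces.

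Several ingredients have precedents. Matching moments by a small bounded correction goes back to [DKS17]; for biased halfspaces see [DKKTZ22, KSV24]. Our recursion has the merge-and-reduce form of [BS80]. Keeping a few predictable coordinates resembles the decompositions of [GLMWZ16], and noise is combined with limited independence in [HLV18]. Stopping a run when a likelihood becomes large follows [GRT18].

### 1.4 Preliminaries

Write $\Gamma=d/\epsilon$ and $L=\ln\Gamma$. Let $\mathcal N=N(0,I_d)$ and $\mu=N(0,I_d/d)$. Inequalities between measures are setwise, and matrix norms are operator norms.

**Fact 1.5.**

1. If unit vectors $v,v'$ have angle $\theta$, then $\Pr[f_v\ne f_{v'}]\le\theta e^{-t^2/2}/\pi$ [DKS18, Lemma 4.2]. For $t\ge1$ we have $p\le e^{-t^2/2}=O(tp)$.
2. If $P$ is a polynomial of degree at most $m$ in a standard normal variable and $w\ge2$, then $\|P\|_w\le(e\sqrt w)^m\|P\|_1$ [OD14, Chapters 9 and 11].
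3. For every $\zeta>0$ there is $c'\in(0,1)$ such that a standard Gaussian $d\times M$ matrix $Y$ with $M\le c'd$ satisfies $\|Y^\top Y/d-I\|\le\zeta$, except with probability $2e^{-c'd}$ [Ver18, Theorem 4.6.1].
4. A cap $\{v:v\cdot v_0\ge1/2\}$ of the unit sphere has measure at most $e^{-d/8}$ [Bal97, Lemma 2.2].

## 2 Learning Gaussian Halfspaces in One Pass

*Proof of Proposition 1.2.* (a) As in [DDKWZ23], average the vectors $yx$ and normalize. Their mean is $\lambda\sqrt{2/\pi}\,e^{-t^2/2}v$. With probability $0.99$ the average is within $O(\sqrt{d/n})$ of it. By Fact 1.5(1), the excess error is then $O(\sqrt{d/n})$. It suffices to keep $O(L)$ bits per coordinate.

(b) Store every example with $O(L)$ bits per coordinate. At the end, replace each stored point by a fresh Gaussian point conditioned on the same rounding cell. With probability $0.99$ this changes no value of $f_v$, so the data can be coupled to agree with an independent sample from $D_v$. Minimize the empirical error over halfspaces. By [MN06], for $n\lambda^2\ge d+1$ the expected excess error on such a sample is $O\big(d(1+\log(n\lambda^2/d))/(n\lambda)\big)$. Markov's inequality gives the claim.

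(c) Average the vectors $y\,\mathbb 1\{\|x\|^2\ge d+t^2\}\,x/\|x\|$ and normalize. By symmetry their mean is
$$2\lambda\,\mathbb E\Big[\mathbb 1\{v\cdot x\ge t,\ \|x\|^2\ge d+t^2\}\frac{v\cdot x}{\|x\|}\Big]\,v .$$
The part of $x$ orthogonal to $v$ has squared norm in $[d,2d]$ with constant probability. Hence the mean has length $\Omega(\lambda p/\sqrt d)$. By the Chernoff bound, the expected squared norm of a summand is at most $(1+t^2/d)^{d/2}e^{-t^2/2}=O(tp)(1+t^2/d)^{d/2}$. The stated number of examples therefore makes the angle a small constant times $1/t$ with probability $0.99$, and Fact 1.5(1) applies. Again $O(L)$ bits per coordinate suffice. ∎

## 3 Memory Lower Bound for Learning Gaussian Halfspaces with RCN

We prove Theorem 1.4 for tree protocols. The streaming statement follows by padding $n$ to a power of two and applying the result with $\delta/2$. After fixing the random string, we may assume that the protocol is deterministic.

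Constants depend only on $\delta$, and $c$ is chosen last. The notation $o(1)$ refers to $c\to0$, which forces $d,\Gamma\to\infty$. Put $\alpha=\delta/8$. If both conclusions of the theorem fail, then
$$n\le\Gamma^{-8\alpha}\frac d{\lambda^2p^2},\qquad B\le\Gamma^{-8\alpha}\frac{d^2}{\lambda^2p}.\tag{1}$$
We assume (1) from now on. In particular $n,B\le\Gamma^2$ and $T\le3L$.

Let $D_0$ be the law under which $x\sim\mathcal N$ and, independently, $y=1$ with probability $\eta$. Put $\phi(1)=\lambda/\eta$ and $\phi(-1)=-\lambda/(1-\eta)$. Then $\mathbb E_{D_0}\phi=0$ and
$$\frac{dD_v}{dD_0}(x,y)=1+\phi(y)\mathbb 1\{v\cdot x\ge t\}.$$

Let $\mathcal S(h)$ be the set of $v\ne0$ with $\Pr[h\ne f_{v/\|v\|}]\le(1-\delta)p$. The protocol succeeds when $v\in\mathcal S(h)$. If unit vectors $v,v'$ both lie in $\mathcal S(h)$, then $\Pr[f_v=f_{v'}=1]\ge\delta p$. If $v\cdot v'\le1/2$, this probability is at most $\Pr[(v+v')\cdot x\ge2t]\le e^{-2t^2/3}<\delta p$. So the unit vectors of $\mathcal S(h)$ lie in one cap, and
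$$\mu(\mathcal S(h))\le e^{-d/8}.\tag{2}$$

Suppose first that $p>\Gamma^{-2\alpha}$. For unit $v$, the density of $D_v^n$ relative to $D_0^n$ has second moment $e^{O(n\lambda^2p)}=e^{o(d)}$. By Cauchy–Schwarz and (2), the success probability is $o(1)$. We may therefore assume that
$$p':=\Gamma^\alpha p\le\Gamma^{-\alpha}.$$

### 3.1 Removing the Low-Degree Part

**Lemma 3.1.** There are a constant $c_1>0$ and a function $g_0:\mathbb R\to[-p',p']$ such that $\mathbb 1_{[t,\infty)}-g_0$ is orthogonal, under $N(0,1)$, to all polynomials of degree less than $m=\lceil c_1L\rceil$.

*Proof.* Take $w=2/\alpha$ and $c_1=\alpha/(2\ln(e\sqrt w))$. For such a polynomial $P$, Hölder's inequality and Fact 1.5(2) give
$$|\mathbb E[\mathbb 1_{[t,\infty)}P]|\le p^{1-1/w}(e\sqrt w)^{m-1}\|P\|_1\le p'\|P\|_1 .$$
By Hahn–Banach, this functional extends to $L^1$ with norm at most $p'$. Let $g_0\in L^\infty$ represent the extension. ∎

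Define
$$g=\frac{\mathbb 1_{[t,\infty)}-g_0}{1+2p'},\qquad \bar p=\frac{p'}{1+2p'},\qquad \ell_v(x,y)=\phi(y)g(v\cdot x).$$
Then $|g|\le1$ and $0\le\bar p+g\le1$. Also set
$$\beta=\frac\delta{12L},\qquad A_0=\frac{1+2p'}{1-\delta/4},\qquad A_i=\frac{A_0}{(1-\beta)^i}.$$
Since $T\beta\le\delta/4$, we have $A_i\le1+\delta$ for all $i\le T$. Moreover, $-(1-\delta)\le\phi\le1/\delta$ and $\bar p=o(1)$, so
$$1+a\phi(y)(b-\bar p)\ge0\qquad\text{for all }a\in[0,1+\delta],\ b\in[0,1].\tag{3}$$

Let $D_v'$ have density $1+A_0\ell_v$ and let $D_v''$ have density $1+(4/\delta)\phi(y)g_0(v\cdot x)$, both relative to $D_0$. These are probability distributions for every $v\in\mathbb R^d$, and
$$D_v=(1-\delta/4)D_v'+(\delta/4)D_v''.$$

**Proposition 3.2.** There is a constant $\gamma\in(0,1/100]$ such that the following holds uniformly over priors $\pi\le e^{\gamma d}\mu$ and deterministic protocols satisfying (1). If $v\sim\pi$ and the examples are drawn from $D_v'$, then the output $h$ satisfies $\Pr[v\in\mathcal S(h)]=o(1)$.

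*Proof of Theorem 1.4, given Proposition 3.2.* Draw $v$ from $\mu$ conditioned on $1\le\|v\|\le1+\Gamma^{-3}$. This shell has measure at least $\Gamma^{-3}$, because the density of $\|v\|$ there is of order $\sqrt d$. The direction of $v$ is uniform. The total variation distance between $D_v^n$ and $D_{v/\|v\|}^n$ is at most $nt\Gamma^{-3}=o(1)$. So it suffices to bound the success probability under this prior.

Let $\omega$ list the positions and values of the examples drawn from the component $D_v''$. Compare its law with the reference law in which those examples come from $D_0$. The density has second moment $e^{O(n\lambda^2p'^2)}=e^{o(d)}$, by (1).

For fixed $\omega$, build these examples into their leaves, which then ignore their inputs. This gives a protocol of bandwidth $B$ on examples from $D_v'$. Let $\mathcal V_\omega$ be the set of $v$ on which it succeeds with probability at least $\delta/2$. Then $\mu(\mathcal V_\omega)<e^{-\gamma d}$, since otherwise $\mu$ conditioned on $\mathcal V_\omega$ would contradict Proposition 3.2. By Cauchy–Schwarz,
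$$\Pr[v\in\mathcal V_\omega]\le\big(e^{o(d)}\,\Gamma^3e^{-\gamma d}\big)^{1/2}=o(1).$$
The success probability is thus at most $\delta/2+o(1)<\delta$. ∎

### 3.2 Likelihoods of Selected Examples

The two lemmas of this subsection are proved in the appendix. The first one fixes $\gamma$. Put $\tau=\Gamma^{-10}$.

**Lemma 3.3.** There is a constant $\gamma\in(0,1/100]$ with the following property. Let $\pi\le e^{\gamma d}\mu$ be a prior and let $1\le k\le\gamma d/L$. Let $\xi\le e^{\gamma d}\mathcal N^k$ be a sub-probability measure on $(\mathbb R^d)^k$. Suppose that its marginal on the first $k-1$ vectors is at most $\mathcal N^{k-1}$, and its marginal on the last vector is at most $\mathcal N$. Then
$$\int\Big|\mathbb E_{v\sim\pi}\prod_{j=1}^kg(v\cdot x_j)\Big|\,d\xi\le\tau^k .$$

Set
$$K=\frac2\delta,\qquad q=\Big\lfloor\frac{\gamma d}{4L}\Big\rfloor,\qquad u=\frac q{40L},\qquad r=\Big\lfloor\Gamma^{-3\alpha}\frac d{\lambda^2p}\Big\rfloor .$$
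Then $u\ge\gamma d/(200L^2)\ge\gamma/(200c^2)$, so $u$ exceeds any prescribed constant. In particular $u\ge K+K^2$.

Given $v$ and examples $z_j=(x_j,y_j)$, let $b_j\in\{0,1\}$ be independent bits with means $\bar p+g(v\cdot x_j)$. These bits are used only in the analysis. A *weighting* is a vector $\mathbf a\in[0,1+\delta]^n$. Define
$$X_j=a_j\phi(y_j)(b_j-\bar p),\qquad \Lambda(\mathbf a)=\prod_j(1+X_j),\qquad N(\mathbf a)=\Big|\sum_jX_j\Big|+\sum_jX_j^2 .$$
We have $|X_j|\le K\lambda$, and averaging $X_j$ over $b_j$ gives $a_j\ell_v(z_j)$. By (3), $0\le\Lambda\le e^N$. For weightings with disjoint supports, $\Lambda$ is multiplicative and $N$ is subadditive. Write $\mathbf a_I$ for the restriction of $\mathbf a$ to $I\subseteq[n]$.

**Lemma 3.4.** Let $z\sim D_0^n$ and, independently, $v\sim\pi$, where $\pi\le e^{\gamma d}\mu$. Let a weighting $\mathbf a$ and an event $\mathcal E$ be arbitrary functions of $z$ and of independent auxiliary coins. Suppose that $\mathbf a$ has at most $4Lr$ nonzero entries, and put $W=\Lambda(\mathbf a)\mathbb 1\{N(\mathbf a)\le4Lu\}$.

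1. $\mathbb E[W\mathbb 1_{\mathcal E}]\le\Pr[\mathcal E]+O(n\tau)$.
2. For every fixed $I\subseteq[n]$, $\mathbb E[W\mathbb 1\{N(\mathbf a_I)>u\}]=O(\tau^2)$.
3. Fix $j$. Let $\mathcal F$ be a σ-field of events determined by $z$ and the coins, for which $\mathcal E$, $\mathbf a$ and the examples in the support of $\mathbf a$ are measurable. Suppose that on $\mathcal E$ we have $a_j=0$, and the conditional law $\nu$ of $z_j$ given $\mathcal F$ is at most $e^{\gamma d}D_0$. Then $G=\int\ell_v\,d\nu$ satisfies $\mathbb E[W|G|\mathbb 1_{\mathcal E}]=O(\tau)$.

### 3.3 Thinning Procedure

Identify each vertex with the set $I$ of leaves below it. A *transcript* of a non-root vertex is a sequence $\sigma$ of messages on the edge above it, alternately downward and upward, that is either empty or ends with an upward message. We make the processors abort rather than exceed the bandwidth, so each vertex has at most $4^B$ transcripts. Let $F_{I,\sigma}$ be the set of inputs $z_I$ on which the subtree answers the downward messages of $\sigma$ with its upward messages.

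Let $I$ have children $I_1,I_2$. An input in $F_{I,\sigma}$ determines their transcripts $\sigma_1,\sigma_2$ at the moment $\sigma$ is completed. The processor at $I$ sees only messages, so
$$F_{I,\sigma}=\bigsqcup_{(\sigma_1,\sigma_2)}F_{I_1,\sigma_1}\times F_{I_2,\sigma_2},\tag{4}$$
where the union is over the pairs that occur.

The following randomized procedure takes $z_I\in F_{I,\sigma}$, where $I$ has height $i$. It returns either $\bot$ or a set of at most $r$ indices, each with weight $A_i$. It does not depend on $v$.

> **Thin$(I,\sigma)$**
>
> 1. If $\sigma$ is empty, return $\emptyset$. Otherwise, if $I$ is a leaf, return $I$.
> 2. Run Thin$(I_1,\sigma_1)$ and Thin$(I_2,\sigma_2)$ independently. If either returns $\bot$, return $\bot$. Let $J$ be the union of their outputs, with weights $A_{i-1}$.
> 3. Go through $j\in I$ in increasing order. If $j\in J$, declare it *light* or *heavy* by the rule below.
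>    - If $j$ is light, *drop* it from $J$.
>    - If $j$ is heavy, *erase* it from $J$ with probability $\beta$. Otherwise *keep* it and raise its weight to $A_i$.
> 4. If $|J|>r$, declare an *overflow* and return $\bot$. Otherwise return $J$.

The *record* consists of the set formed in Step 2 and the decisions made so far in Step 3. It contains nothing else about the recursive calls. For a record with current set $J$, let $f\le1$ be the density, relative to $D_0^J$, of the measure
$$\mathcal A\mapsto\Pr_{z_I\sim D_0^I}\big[z_I\in F_{I,\sigma},\ \text{this record occurs},\ z_J\in\mathcal A\big].$$

To process $j$, fix $z_{J\setminus\{j\}}$ and view $f$ as a function of $z_j$. Let $\kappa\ge0$ be the least number with $D_0(f>\kappa)\le e^{-\gamma d}$. Then $D_0(f\ge\kappa)\ge e^{-\gamma d}$. Declare $j$ light with probability $\min(f,\kappa)/f$, evaluated at $z_J$. This rule has two consequences.

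**(T1)** If $j$ is dropped, the law $\nu$ of $z_j$ given the new record and $z_{J\setminus\{j\}}$ has density proportional to $\min(f,\kappa)$. Its normalizing constant is at least $\kappa e^{-\gamma d}$, so $\nu\le e^{\gamma d}D_0$.

**(T2)** No decision increases the supremum of the density. After an erasure the density is $\beta\int(f-\kappa)_+\,dD_0(z_j)\le e^{-\gamma d}\sup f$. So a record with $e_0$ erasures has probability at most $e^{-\gamma de_0}$.

Call the end of Step 2, and the end of each iteration of Step 3, a *stage*. There are at most $n+1$ stages. A stage with current weighting $\mathbf a$ has *penalty*
$$\Psi=\mathbb 1\{N(\mathbf a)>u\}+2|G|\,\mathbb 1\{\text{an index was just dropped}\}+\mathbb 1\{\text{last stage and }|J|>r\},$$
where $G=\int\ell_v\,d\nu$ for the law $\nu$ in (T1).

For fixed $v$, let $\mathbb E_{I,\sigma}$ average over $z_I\sim D_0^I$, the coins and the bits $b_j$. The integrand is taken to be zero unless $z_I\in F_{I,\sigma}$ and the weighting in question exists. Define
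$$U_{I,\sigma}(v)=\mathbb E_{I,\sigma}\big[\Lambda(\mathbf a^{\rm out})\mathbb 1\{N(\mathbf a^{\rm out})\le u\}\big],\qquad
\Delta_{I,\sigma}(v)=\sum_{\text{stages}}\mathbb E_{I,\sigma}\big[\Lambda(\mathbf a)\mathbb 1\{N(\mathbf a)\le3u\}\Psi\big],$$
where $\mathbf a^{\rm out}$ is the output weighting. If $I$ is a leaf or $\sigma$ is empty, then $\Delta_{I,\sigma}=0$ and $U_{I,\sigma}(v)$ is exactly the probability of $F_{I,\sigma}$ under $D_v'$.

**Lemma 3.5.** For every other pair $(I,\sigma)$ and every $v$,
$$\sum_{(\sigma_1,\sigma_2)}U_{I_1,\sigma_1}U_{I_2,\sigma_2}\le U_{I,\sigma}+\Delta_{I,\sigma}.$$

*Proof.* Follow the quantity $Y=\mathbb E_{I,\sigma}[\Lambda(\mathbf a)\mathbb 1\{N(\mathbf a)\le u\}]$ through the stages. By (4), the left side is at most $\mathbb E_{I,\sigma}[\Lambda(\mathbf a)\mathbb 1\{N(\mathbf a)\le2u\}]$ at the first stage. This is at most $Y$ plus that stage's term in $\Delta_{I,\sigma}$.

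Now consider the iteration for $j$, on a record with $j\in J$. Let $\mathbf a$ and $\mathbf a'$ be the weightings before and after it, with $j$-th terms $X_j$ and $X_j'$. Let $\mathbf a^-$ be $\mathbf a$ with entry $j$ set to zero, and put $Z=\Lambda(\mathbf a^-)\mathbb 1\{N(\mathbf a^-)\le2u\}$. Adding or removing one entry changes $N$ by at most $K+K^2\le u$. So by (3),
$$\Lambda(\mathbf a)\mathbb 1\{N(\mathbf a)\le u\}\le(1+X_j)Z,\qquad (1+X_j')Z\le\Lambda(\mathbf a')\mathbb 1\{N(\mathbf a')\le3u\}.$$

After averaging over the bits, $Z$ depends only on the record and $z_{J\setminus\{j\}}$. On the heavy event, $(1+X_j)Z$ and $(1+X_j')Z$ have the same expectation, because $(1-\beta)A_i=A_{i-1}$. On the light event, $X_j'=0$, while $X_j$ averages to $A_{i-1}G\le2|G|$ by (T1). Hence the old value of $Y$ is at most the new value plus the new stage's term in $\Delta_{I,\sigma}$.

Finally, the overflow penalty pays for the runs discarded in Step 4. ∎

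### 3.4 Proof of Proposition 3.2

**A stopping rule.** Fix $v$ and run the protocol on examples from $D_v'$. Independently mark each pair $(I,\sigma)$ as *bad* with probability $\Delta_{I,\sigma}/(U_{I,\sigma}+\Delta_{I,\sigma})$, where $0/0=0$. The run *fails* when the token moves up from a vertex $I$ and completes a transcript $\sigma$ for which $(I,\sigma)$ is bad.

Call $(I,\sigma)$ *clean* if $z_I\in F_{I,\sigma}$ and neither $(I,\sigma)$ nor any pair it determines at a descendant is bad. Let $C_{I,\sigma}$ be the probability of this event. For internal $I$ and nonempty $\sigma$, (4) gives
$$C_{I,\sigma}=\Pr[(I,\sigma)\text{ is not bad}]\sum_{(\sigma_1,\sigma_2)}C_{I_1,\sigma_1}C_{I_2,\sigma_2}.$$
By Lemma 3.5 and induction on height, $C_{I,\sigma}\le U_{I,\sigma}$. Likewise, the probability that $z_I\in F_{I,\sigma}$, both children are clean, and $(I,\sigma)$ is bad is at most $\Delta_{I,\sigma}$.

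**The first failure.** Fix an internal non-root vertex $I$ and an integer $k\le B$. We bound the probability that the first failure occurs at the $k$-th upward move from $I$.

The *frontier* consists of $I$ and the siblings of the non-root vertices on the path from $I$ to the root. It partitions the leaves and has at most $T$ members besides $I$. Consider the event that the move occurs and leaves the frontier with given transcripts $(\sigma_H)$. As in (4), this event is either empty or equal to $\prod_HF_{H,\sigma_H}$.

At a first failure, both children of $I$ and all other frontier vertices are clean. So its probability is at most
$$\sum_{(\sigma_H)}\Delta_{I,\sigma_I}(v)\prod_{H\ne I}U_{H,\sigma_H}(v),\tag{5}$$
where the sum is over the tuples that occur.

Fix a stage in the definition of $\Delta$, and consider the following experiment. Draw $z\sim D_0^n$ and run the protocol up to the move in question. Run Thin independently at each frontier vertex with its current transcript, stopping the call at $I$ at the chosen stage. Let $\mathbf a$ be the sum of the resulting weightings. If the move does not occur or one of the weightings does not exist, set $\mathbf a=0$ and $\Psi=0$.

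The weighting $\mathbf a$ has at most $(T+2)r\le4Lr$ nonzero entries. The cutoffs in (5) imply $N(\mathbf a)\le(T+3)u\le4Lu$. Hence this stage's contribution to (5), averaged over $v\sim\pi$, is at most $\mathbb E[W\Psi]$. Here $W$ is as in Lemma 3.4 and $\Psi$ is the penalty at $I$. We bound its three terms.

*Cutoff.* This term is $O(\tau^2)$ by Lemma 3.4(2).

*Drop.* Suppose that the stage processes $j$. Let $\mathcal F$ be generated by the frontier transcripts, the outputs at the other frontier vertices, the record at $I$, and the examples in the support of $\mathbf a$. Fixing the transcripts is a product event, so the frontier subtrees remain independent. When $j$ is dropped, the law of $z_j$ given $\mathcal F$ is therefore the law $\nu$ of (T1). By Lemma 3.4(3), this term is $O(\tau)$.

*Overflow.* An overflow requires at least $r$ heavy indices. With probability at least $1-e^{-\beta r/8}$, the first $r$ erasure coins call for at least $\beta r/2$ erasures. Each transcript has at most $(3n+1)^{2r}$ final records. So (T2) gives
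$$\Pr[\text{overflow}]\le e^{-\beta r/8}+4^B(3n+1)^{2r}e^{-\gamma d\beta r/2}.$$
Since $L^2\le c^2d$, we have $2r\ln(3n+1)\le\gamma d\beta r/8$. By (1), $B\le2\Gamma^{-5\alpha}dr$, so $B\ln4\le\gamma d\beta r/8$ as well. As $\beta r\ge\Gamma^{1/2}$, the overflow probability is at most $\tau$. By Lemma 3.4(1), this term is $O(n\tau)$. It occurs only at the last stage.

Summing over stages, the average of (5) is $O(n\tau)$. Summing over $I$ and $k$, the run fails with probability $O(n^2B\tau)=O(\Gamma^{-4})$.

**Runs that do not fail.** In such a run, both children $I_1,I_2$ of the root end clean, and their transcripts determine the output $h$. Since $\Lambda\le e^N$, we have $U_{I,\sigma}(v)\le e^uD_0^I(F_{I,\sigma})$. By (2), the probability of success without failure is at most
$$e^{2u}\sum_{(\sigma_1,\sigma_2)}D_0^n(F_{I_1,\sigma_1}\times F_{I_2,\sigma_2})\,\pi\big(\mathcal S(h(\sigma_1,\sigma_2))\big)\le e^{2u+\gamma d-d/8}=o(1),$$
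where the sum is over the pairs of final transcripts. This proves Proposition 3.2. ∎

## 4 Conclusion

Up to an arbitrarily small loss in the exponents, the sample size $d/((1-2\eta)p)^2$ of [DDKWZ23] is optimal for every learner whose memory times passes is below $d^2/((1-2\eta)^2p)$. At that memory size, one pass already achieves the statistical rate.

Three questions remain. Theorem 1.4 covers $\ln(d/\epsilon)\le c\sqrt d$, while Proposition 1.2(c) lowers the exponent only when $\ln(1/p)=\Omega(d)$; does the theorem extend to the range in between? Does it hold if the examples are reshuffled between passes? Finally, can many passes really be traded for memory at the rate $1/k$, or is the true requirement higher?

## Appendix

**Organization.** Appendix A.1 proves the correlation bound of Lemma 3.3. Appendix A.2 uses it to prove Lemma 3.4.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.3

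Let $\rho=e^{-21/c_1}$, so that $2\rho^m\le\tau^2/2$. Let $c'$ be given by Fact 1.5(3) for $\zeta=\rho^2/18$, and set $\gamma=c'/100$.

**Nearly orthogonal vectors.** Suppose that the matrix $\Sigma=(x_i\cdot x_j/d)_{i,j\le M}$ satisfies $\|\Sigma-I\|\le\rho^2/2$. We claim that
$$\Big|\mathbb E_{v\sim\mu}\prod_{j\le M}g(v\cdot x_j)\Big|\le(\tau^2/2)^M.\tag{6}$$

The vector $(v\cdot x_j)_j$ has law $N(0,\Sigma)$. Write it as $\rho S+\sqrt{1-\rho^2}\,S'$, where $S'$ is standard Gaussian and $S$ is an independent Gaussian with covariance $I+(\Sigma-I)/\rho^2$. Averaging over $S'$ turns the expectation into $\mathbb E\prod_jg_\rho(S_j)$, where $g_\rho$ is the Ornstein–Uhlenbeck smoothing of $g$. The Hermite coefficients of $g$ below degree $m$ vanish, so $\|g_\rho\|_2\le\rho^m$.

The covariance of $S$ has eigenvalues $s_j\in[1/2,3/2]$. Its density relative to the standard Gaussian therefore has second moment $\prod_j(1-(s_j-1)^2)^{-1/2}\le4^M$. Cauchy–Schwarz gives the bound $(2\rho^m)^M$, which proves (6).

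**Independent copies.** Let $w$ be the least even integer with $M:=wk\ge\gamma d/L$. Then $M\le3\gamma d/L$. Take $w$ independent copies from $\xi$, and let $\Sigma$ be the normalized Gram matrix of all $M$ vectors. We show that
$$\xi^w\big(\|\Sigma-I\|>\rho^2/2\big)\le\tau^{2M}/2.\tag{7}$$

Since $\xi\le e^{\gamma d}\mathcal N^k$, each diagonal $k\times k$ block is within $\zeta$ of the identity outside a set of measure $2e^{\gamma d-c'd}$.

The rest of $\Sigma$ equals $4\,\mathbb E_H[\Pi_H\Sigma\Pi_{H^c}]$. Here $H$ is a uniformly random subset of the copies, and $\Pi_H$ projects onto their coordinates. Fix $H$. Split the rows of $\Pi_H\Sigma\Pi_{H^c}$ according to whether the vector is last in its copy, and split the columns in the same way. Each of the four resulting blocks uses, from each copy, either only the first $k-1$ vectors or only the last one. The joint law of those vectors is thus dominated by the standard Gaussian. By Fact 1.5(3), each block has norm at most $\zeta$ outside a set of measure $2e^{-c'd}$.

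If none of these exceptions occurs, then $\|\Sigma-I\|\le\zeta+4\cdot2\zeta=\rho^2/2$. Their total measure is at most
$$2(we^{\gamma d}+4\cdot2^w)e^{-100\gamma d}\le\tfrac12e^{-60\gamma d}\le\tau^{2M}/2 .$$
This proves (7).

**Changing the prior.** Let $\chi(x_1,\dots,x_k)$ be the sign of $\mathbb E_\pi\prod_jg(v\cdot x_j)$, and put $F(v)=\int\chi\prod_jg(v\cdot x_j)\,d\xi$. The integral in the lemma equals $\mathbb E_\pi F$. Expanding the $w$-th power and using (6), (7) and $|g|\le1$ gives $\mathbb E_\mu F^w\le\tau^{2M}$. Since $e^{\gamma d}\le\tau^{-M}$,
$$\mathbb E_\pi F\le\big(e^{\gamma d}\,\mathbb E_\mu F^w\big)^{1/w}\le\tau^k.\qquad∎$$

### A.2 Proof of Lemma 3.4

Applying Lemma 3.3 with $\xi=\mathcal N^{|S|}$ gives, for every fixed $S\subseteq[n]$ with $|S|\le4q$,
$$\mathbb E_z\Big|\mathbb E_{v,b}\prod_{j\in S}(b_j-\bar p)\Big|\le\tau^{|S|}.\tag{8}$$
We bound $W$ by polynomials of degree at most $4q$ in the bits. Summing (8) over all $S\subseteq[n]$ then handles every possible selection.

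**Polynomial upper bounds.** Let $e_i$ be the coefficient of $\zeta^i$ in $\prod_j(1+\zeta X_j)$, and put $\Lambda_q=\sum_{i\le q}e_i$. For complex $\zeta$ with $|\zeta|=2$,
$$\Big|\prod_j(1+\zeta X_j)\Big|^2=\prod_j\big(1+2\operatorname{Re}(\zeta)X_j+4X_j^2\big)\le e^{4N(\mathbf a)}.$$
Cauchy's estimate gives $|e_i|\le2^{-i}e^{2N(\mathbf a)}$. So when $N(\mathbf a)\le4Lu=q/10$, we have $|\Lambda(\mathbf a)-\Lambda_q|\le2^{-q}e^{q/5}\le\tau^2$.

Put $\theta=\alpha L/(2K^2)$ and $w=\lfloor\theta u/16\rfloor\le q$. For $I\subseteq[n]$, define
$$S_1=\sum_{j\in I}X_j,\qquad S_2=\sum_{j\in I}X_j^2,\qquad \Phi_I=(1+\Lambda_q^2)\big((2S_1/u)^{2w}+(2S_2/u)^{2w}\big).$$
If $N(\mathbf a_I)>u$, then $\Phi_I\ge1+\Lambda_q^2$. Hence, pointwise,
$$W\le\Lambda_q+\tau^2+\Phi_{[n]},\qquad W\mathbb 1\{N(\mathbf a_I)>u\}\le2\Phi_I.\tag{9}$$
Since $X_j^2$ is affine in $b_j\in\{0,1\}$, the function $\Phi_I$ has degree at most $2q+2w\le4q$ in the bits.

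**Claim A.1.** $\mathbb E\Phi_I\le2\tau^2$.

*Proof.* Fix $z$ and $\mathbf a$. We first bound the $L^2$ norm of $\Phi_I$ under the reference law in which the bits are independent with mean $\bar p$. Under this law the $X_j$ are independent, centered and bounded by $K$, and
$$V:=\sum_j\mathbb EX_j^2\le K^2\lambda^2p'\cdot4Lr\le4K^2L\Gamma^{-2\alpha}d\le\Gamma^{-\alpha}u .$$

For $|\zeta|=2$ we have $\mathbb E|1+\zeta X_j|^8\le1+O(\mathbb EX_j^2)$. Cauchy's formula then gives $\|e_i\|_8\le2^{-i}e^{O(V)}$, so $\|\Lambda_q\|_8\le2e^{O(V)}$.

Next, both $\mathbb Ee^{\pm\theta X_j}$ and $\mathbb Ee^{\theta X_j^2}$ are at most
$$1+\theta^2e^{\theta K^2}\mathbb EX_j^2\le1+\Gamma^\alpha\,\mathbb EX_j^2 .$$
Thus $\mathbb Ee^{\theta|S_i|}\le2e^u$ for $i=1,2$. Apply $x^M\le(M/(e\theta))^Me^{\theta x}$ with $M=8w\le\theta u/2$ to get $\mathbb E(2S_i/u)^{8w}\le2e^{u-8w}$. By Hölder's inequality,
$$\|\Phi_I\|_2\le20e^{u-2w}\le\tau^2 .$$
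The last step holds because $2w-u=\Omega(Lu)$ and $u$ exceeds any prescribed constant.

Now expand $\Phi_I=\sum_{|S|\le4q}c_S\prod_{j\in S}(b_j-\bar p)$. Parseval's identity gives
$$|c_S|\le\tau^2\big(\bar p(1-\bar p)\big)^{-|S|/2}\le\tau^2\Gamma^{|S|}$$
for every $z$ and $\mathbf a$. Returning to the actual law of the bits and using (8), we obtain $\mathbb E\Phi_I\le\tau^2(1+\Gamma\tau)^n\le2\tau^2$. ∎

**Parts 1 and 2.** Part 2 follows from (9) and the claim. The coefficient of $\prod_{j\in S}(b_j-\bar p)$ in $\Lambda_q$ has absolute value at most $K^{|S|}$, and the constant coefficient is $1$. So (8) gives
$$\mathbb E[\Lambda_q\mathbb 1_{\mathcal E}]\le\Pr[\mathcal E]+(1+K\tau)^n-1 .$$
Together with (9) and the claim, this proves part 1.

**Part 3.** On $\mathcal E$, draw $z'=(x',y')$ from $\nu$ with fresh randomness. Given $\mathcal F$, the examples $z_j$ and $z'$ are independent with law $\nu$. Thus $G^2$ is the conditional expectation of $\ell_v(z_j)\ell_v(z')$.

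For $S\subseteq[n]\setminus\{j\}$, let $\mathcal E_S\in\mathcal F$ be the event that $\mathcal E$ holds and $S$ lies in the support of $\mathbf a$. Expanding $\Lambda_q$ and averaging over the bits gives
$$\mathbb E[\Lambda_qG^2\mathbb 1_{\mathcal E}]\le\sum_{|S|\le q}K^{|S|+2}\,\mathbb E\Big[\mathbb 1_{\mathcal E_S}\Big|\mathbb E_{v\sim\pi}\,g(v\cdot x_j)g(v\cdot x')\prod_{i\in S}g(v\cdot x_i)\Big|\Big].$$

Let $\xi$ be the sub-probability law of $(x_S,x_j,x')$ on $\mathcal E_S$. It satisfies the three hypotheses of Lemma 3.3:

- Its marginal on $(x_S,x_j)$ is a restriction of $\mathcal N^{|S|+1}$.
- Its marginal on $x'$ equals its marginal on $x_j$, and so is at most $\mathcal N$.
- Since $\nu\le e^{\gamma d}D_0$, we have $\xi\le e^{\gamma d}\mathcal N^{|S|+2}$.

The sum is therefore at most $(K\tau)^2(1+K\tau)^n=O(\tau^2)$. As $|G|\le K$, (9) and the claim give $\mathbb E[WG^2\mathbb 1_{\mathcal E}]=O(\tau^2)$. Finally, $|G|\le\tau+G^2/\tau$, and $\mathbb EW=O(1)$ by part 1. Hence $\mathbb E[W|G|\mathbb 1_{\mathcal E}]=O(\tau)$. ∎
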